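\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defin}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Acceleration by Random Stepsizes without Martingales: \\ Rotation, Inversion, and the Arcsine Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Altschuler and Parrilo proved that Gradient Descent with i.i.d.\ Arcsine inverse stepsizes attains the fully accelerated rate on separable, smooth, strongly convex functions, and that no other stepsize distribution does. We give a short, elementary proof of the whole theorem. In angular coordinates, the curvature of the objective enters the contraction factor only by rotating a uniformly random angle. The log-error therefore splits exactly into three sums of i.i.d.\ terms, and the ordinary Law of Large Numbers gives the rate. Uniqueness follows from the same identity after exchanging the roles of stepsize and curvature. The proof uses no martingales, variance estimates, or potential theory.
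\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f:\R^d\to\R$ be $m$-strongly convex and $M$-smooth, with minimizer $x^*$. Throughout, $0<m<M$ and $\kappa:=M/m$. Gradient Descent (GD) is the iteration
\begin{align}
x_{t+1}=x_t-\alpha_t\nabla f(x_t),\qquad t=0,1,2,\dots
\end{align}
For $x_0\neq x^*$, we write its average contraction factor and the accelerated rate as
\begin{align}
R_n:=\left(\frac{\|x_n-x^*\|}{\|x_0-x^*\|}\right)^{1/n}
\qquad\text{and}\qquad
\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{align}
The \emph{Arcsine schedule} draws the inverse stepsizes $\alpha_t^{-1}$ independently from the density
\begin{align}
\frac{1}{\pi\sqrt{(M-\beta)(\beta-m)}},\qquad \beta\in(m,M).
\label{eq:arcsine}
\end{align}
Altschuler and Parrilo~\cite{AP} showed that this schedule gives $R_n\to\rho$ on every separable $f$. The result first appeared in Altschuler's thesis~\cite{thesis}. This paper concerns the following question:
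\begin{center}
\emph{Can this acceleration be explained by the Law of Large Numbers for i.i.d.\ variables?}
\end{center}
We show that it can. Before stating the theorem in \S\ref{ssec:cont}, we recall why more seemed to be needed.

\paragraph*{Quadratic objectives.} Young~\cite{young} accelerated GD on quadratics by taking the inverse stepsizes to be roots of Chebyshev polynomials. These roots have limiting density~\eqref{eq:arcsine}. Pronzato and Zhigljavsky~\cite{PZ} studied stepsizes that follow this density, and Kalousek~\cite{kalousek} proved that it is the unique optimal choice for i.i.d.\ stepsizes. In this setting each eigendirection has a fixed curvature, so its contraction factors are i.i.d.

\paragraph*{Separable objectives.} For non-quadratic $f$, the curvature met by GD depends on all earlier stepsizes, and the contraction factors are in general not i.i.d. The proof in~\cite{AP} starts from the \emph{equalization property}: under the Arcsine schedule, the mean log-contraction is the same at every curvature. It then builds a strong law for the dependent sequence from a martingale. Uniqueness is proved separately, by logarithmic potential theory. We know of no other approach in the literature to the separable case.

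\subsection{Contribution}\label{ssec:cont}

We give a new proof of the main theorem of~\cite{AP}. We restate it here, with its optimality and uniqueness claim made explicit.

\begin{defin}[Separability]
We call $f:\R^d\to\R$ \emph{separable} if there are an orthogonal matrix $U$ and univariate functions $f_1,\dots,f_d$ with $f(x)=\sum_{j=1}^d f_j([Ux]_j)$.
\end{defin}

\begin{theorem}[{Acceleration by the Arcsine schedule~\cite[Theorem 1.2]{AP}}]\label{thm:main}
The following hold in every dimension $d$.
\begin{itemize}
\item[(i)] Let $f$ be separable, $m$-strongly convex and $M$-smooth, and let $x_0\neq x^*$. Under the Arcsine schedule, $R_n\to\rho$ almost surely and in $L^1$.
\item[(ii)] If the stepsizes are i.i.d.\ with any other law on $\R$, then there is $\lambda\in[m,M]$ such that, for $f(x)=\frac\lambda2\|x\|^2$ and any $x_0\neq0$, we have $\liminf_n R_n>\rho$ almost surely.
\end{itemize}
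\end{theorem}

By Fatou's Lemma, (ii) also gives $\liminf_n\E R_n>\rho$. So no other law matches or beats the rate $\rho$ over the function class, in either mode of convergence.

The proof is contained in \S\ref{sec:proof}. It rests on one trigonometric identity and the power series of $\log(1-z)$. Apart from basic integration theory, the only theorems it quotes are the i.i.d.\ Strong Law of Large Numbers and the fact that a law on a compact interval is determined by its moments. Table~\ref{tab:comparison} compares it with the original.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|p{0.17\linewidth}|p{0.43\linewidth}|p{0.30\linewidth}|}
\hline
\textbf{Step} & \textbf{Proof in~\cite{AP}} & \textbf{This paper}\\ \hline
Value of the rate & Quoted formula for the equilibrium potential, on and off the interval & $\rho$ is an explicit factor in Lemma~\ref{lem:split}\\ \hline
Dependence between iterations & Uniform variance bound, covariance lemma, $L^1$-bounded martingale, Martingale Convergence Theorem, Kronecker's Lemma & Rotated uniform angles are i.i.d., so the usual strong law applies\\ \hline
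Uniqueness & Harmonicity and semicontinuity of potentials, continuity of the equilibrium potential, domination principle, maximum principle, converse of Frostman's Theorem & Lemma~\ref{lem:split} again: a nonpositive function of mean zero vanishes, and its Fourier coefficients give the moments\\ \hline
\end{tabular}
\caption{\footnotesize Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\end{table}

\subsection{Discussion}

\paragraph*{What is new.} The main new step is the exact decomposition of the log-error of \emph{nonlinear} GD into i.i.d.\ sums. It removes the dependence that the martingale in~\cite{AP} was built to control. We also show that the same identity carries out the whole uniqueness argument, so the two halves of the theorem share one computation.

\paragraph*{What is borrowed.} The reduction of GD to products of scalar factors is from~\cite[\S3]{AP}. Factoring $\cos\varphi-\cos\theta$ and expanding the logarithms is classical. It is the usual derivation of Haagerup's Chebyshev expansion of $\log|x-y|$, which in turn shows that a constant potential characterizes the Arcsine law; see~\cite[Lemma 1 and Corollary 1]{LP}, and also~\cite{SZ} for this characterization. As reported in~\cite{AP}, trigonometric and Chebyshev calculations also underlie the quadratic analyses~\cite{PZ,kalousek}. Lemma~\ref{lem:rotate} is the folklore principle behind the one-time pad.

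Our uniqueness proof takes three further ideas from~\cite{AP}: clipping the stepsizes (Appendix A.3 there), the inversion symmetry between stepsize and curvature (\S5.4), and averaging over curvatures to force equalization (Appendix A.2). The last appears there as a heuristic, with the rigorous proof done by potential theory. Here it becomes the proof.

\paragraph*{Relation with non-separable results.} On general smooth strongly convex functions, the silver stepsizes give partial acceleration~\cite{silver}. For recent lower bounds on predetermined schedules, see~\cite{LY,JH}. For smooth convex objectives, randomized schedules can beat the silver exponent in expectation~\cite{GSW}. These results concern larger function classes and slower rates, and we use none of them.

\subsection{Organization}

We explain the idea in \S\ref{sec:overview} and give the complete proof in \S\ref{sec:proof}. A finite-time bound follows as a by-product in \S\ref{sec:hp}. We close with two questions in \S\ref{sec:future}.

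\section{Conceptual overview: curvature as a rotation}\label{sec:overview}

\paragraph*{Rotation (why the Arcsine schedule accelerates).} In one dimension, a GD step multiplies $x_t-x^*$ by $1-\alpha_t\lambda_t$, where the curvature $\lambda_t\in[m,M]$ is determined by the past. View $[m,M]$ as the diameter of a circle. An Arcsine variable $\alpha_t^{-1}$ is the projection of a uniform point on the circle, with angle $\theta_t$. The curvature is the projection of some other point, with angle $\varphi_t$. In these coordinates,
\begin{align}
|1-\alpha_t\lambda_t|=\rho\cdot\frac{|1-e^{i(\theta_t+\varphi_t)}|\;|1-e^{i(\theta_t-\varphi_t)}|}{|1-\rho e^{i\theta_t}|^2}.
\label{eq:overview}
\end{align}
Each of the sequences $(\theta_t+\varphi_t)$, $(\theta_t-\varphi_t)$ and $(\theta_t)$ is i.i.d.\ uniform. For this it matters that $\theta_t$ ranges over the full circle rather than $[0,\pi]$. The objective affects only how the three sequences are coupled to one another. That coupling is irrelevant, because the three limits can be taken separately. Each of the three random factors has geometric mean $1$, which leaves $\rho$.

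\paragraph*{Inversion (why no other distribution does).} The product $\alpha\lambda$ can be read either as $\lambda/\alpha^{-1}$ or as $\alpha/\lambda^{-1}$. The first is a ratio of two points of $[m,M]$. The second is a ratio of two points of $[1/M,1/m]$, which is a rescaled copy of $[m,M]$. So~\eqref{eq:overview} also applies when $\theta$ encodes the curvature and $\varphi$ encodes the stepsize. Averaging over $\theta$ then shows that every stepsize law on $[1/M,1/m]$ has average log-rate $\log\rho$ over this family of quadratics. A law that is never worse than $\rho$ must therefore have rate exactly $\rho$ at almost every curvature, and this determines its moments.

\section{Proof of main result}\label{sec:proof}

Angles are taken modulo $2\pi$, and $\log0:=-\infty$. Define
\begin{align}
\Lambda(\theta):=\frac{M+m}{2}-\frac{M-m}{2}\cos\theta,
\qquad
\ell_r(\theta):=\log|1-re^{i\theta}|\quad(0\le r\le1).
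\end{align}
The even function $\Lambda$ maps $[0,\pi]$ homeomorphically onto $[m,M]$, with derivative $\sqrt{(M-\Lambda)(\Lambda-m)}$ there. Hence $\Lambda(\theta)$ has the density~\eqref{eq:arcsine} when $\theta$ is uniform on the circle. We need three short lemmas.

\begin{lemma}[Splitting identity]\label{lem:split}
For all angles $\theta$ and $\varphi$,
\begin{align}
\log\left|1-\frac{\Lambda(\varphi)}{\Lambda(\theta)}\right|
=\log\rho+\ell_1(\theta+\varphi)+\ell_1(\theta-\varphi)-2\ell_\rho(\theta).
\label{eq:split}
\end{align}
\end{lemma}

\begin{proof}
Let $c:=(\sqrt M+\sqrt m)^2/4$. Then $c(1+\rho^2)=\frac{M+m}2$ and $2c\rho=\frac{M-m}2$, so $\Lambda(\theta)=c\,|1-\rho e^{i\theta}|^2$. Since $|1-e^{iu}|=2|\sin\frac u2|$, we also have
\[
|\Lambda(\theta)-\Lambda(\varphi)|
=4c\rho\,\Big|\sin\frac{\theta+\varphi}2\,\sin\frac{\theta-\varphi}2\Big|
=c\rho\,|1-e^{i(\theta+\varphi)}|\,|1-e^{i(\theta-\varphi)}|.
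\]
Divide by $\Lambda(\theta)$ and take logarithms.
\end{proof}

Write $\widehat g(k):=\frac1{2\pi}\int_0^{2\pi}g(\theta)e^{-ik\theta}\,d\theta$, so that $\widehat g(0)$ is the mean of $g$.

\begin{lemma}[Fourier coefficients]\label{lem:fourier}
For $0\le r\le1$, the function $\ell_r$ is integrable, has mean zero, and satisfies $\widehat{\ell_r}(k)=-r^k/(2k)$ for $k\ge1$.
\end{lemma}

\begin{proof}
For $r<1$, integrate the uniformly convergent series $\ell_r(\theta)=-\sum_{k\ge1}r^k\cos(k\theta)/k$ term by term. Since $|1-re^{i\theta}|=|e^{-i\theta}-r|$ lies between $|\sin\theta|$ and $2$, we have the integrable bound
\begin{align}
|\ell_r(\theta)|\le\log\frac2{|\sin\theta|},\qquad 0\le r\le1.
\label{eq:dom}
\end{align}
The case $r=1$ follows by dominated convergence as $r\uparrow1$.
\end{proof}

\begin{lemma}[Rotations preserve i.i.d.\ uniform angles]\label{lem:rotate}
Let $\theta_0,\theta_1,\dots$ be i.i.d.\ uniform on the circle, and let each $\varphi_t$ be a measurable function of $\theta_0,\dots,\theta_{t-1}$. Then the sequence $(\theta_t+\varphi_t)_{t\ge0}$ is i.i.d.\ uniform, and so is the sequence $(\theta_t-\varphi_t)_{t\ge0}$.
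\end{lemma}

\begin{proof}
Conditioning on $\theta_0,\dots,\theta_{t-1}$ fixes $\varphi_t$ and all earlier terms of either sequence. The conditional law of $\theta_t\pm\varphi_t$ is uniform, by rotation invariance. So each term is uniform and independent of the terms before it.
\end{proof}

\subsection{Univariate setting}\label{ssec:uni}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) for $d=1$]
The claim depends only on the law of the stepsize sequence, so we may take $\alpha_t=1/\Lambda(\theta_t)$ with $\theta_t$ i.i.d.\ uniform on the circle. Let $\lambda_t:=f'(x_t)/(x_t-x^*)$, or $\lambda_t:=m$ if $x_t=x^*$. In both cases,
\[
x_{t+1}-x^*=(1-\alpha_t\lambda_t)(x_t-x^*).
\]
Strong convexity and smoothness put every difference quotient of $f'$ in $[m,M]$, and $f'(x^*)=0$. So $\lambda_t=\Lambda(\varphi_t)$ for a unique $\varphi_t\in[0,\pi]$, which is a measurable function of $\theta_0,\dots,\theta_{t-1}$. By Lemma~\ref{lem:split},
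\begin{align}
\log R_n=\log\rho
+\frac1n\sum_{t<n}\ell_1(\theta_t+\varphi_t)
+\frac1n\sum_{t<n}\ell_1(\theta_t-\varphi_t)
-\frac2n\sum_{t<n}\ell_\rho(\theta_t).
\label{eq:three}
\end{align}
Within each sum, the terms are i.i.d.\ by Lemma~\ref{lem:rotate}, and are integrable with mean zero by Lemma~\ref{lem:fourier}. By the Strong Law of Large Numbers, all three averages tend to $0$ almost surely. Thus $R_n\to\rho$ almost surely.

Finally, $|1-\alpha_t\lambda_t|=\alpha_t|\alpha_t^{-1}-\lambda_t|\le(M-m)/m$. Hence $R_n\le\kappa-1$, and bounded convergence gives convergence in $L^1$.
\end{proof}

\subsection{Multivariate setting}\label{ssec:multi}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $y_t:=U(x_t-x^*)$ and $h_j(s):=f_j([Ux^*]_j+s)$. Up to an additive constant, $h_j$ is the restriction of $f$ to a unit-speed line through $x^*$. So it is $m$-strongly convex and $M$-smooth, with minimizer $0$. By the chain rule,
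\[
[y_{t+1}]_j=[y_t]_j-\alpha_t h_j'([y_t]_j),
\]
that is, each coordinate runs univariate GD. Coordinates that start at $0$ stay there. For each other coordinate, \S\ref{ssec:uni} shows that $R_{n,j}:=|[y_n]_j/[y_0]_j|^{1/n}$ is at most $\kappa-1$ and tends to $\rho$ almost surely. Now $R_n^{2n}=\|y_n\|^2/\|y_0\|^2$ is a convex combination of the numbers $R_{n,j}^{2n}$, with weights $[y_0]_j^2/\|y_0\|^2$. Therefore
\begin{align}
\min_j R_{n,j}\le R_n\le\max_j R_{n,j}\le\kappa-1.
\label{eq:sandwich}
\end{align}
It follows that $R_n\to\rho$ almost surely and in $L^1$.
\end{proof}

\subsection{Optimality and uniqueness}\label{ssec:unique}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let the stepsizes be i.i.d.\ copies of a real random variable $\alpha$. On $f(x)=\frac\lambda2\|x\|^2$ we have $R_n=\prod_{t<n}|1-\alpha_t\lambda|^{1/n}$ for every $x_0\neq0$. Suppose that
\begin{align}
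\Prob\big(\liminf\nolimits_n R_n\le\rho\big)>0\qquad\text{for every }\lambda\in[m,M].
\label{eq:hyp}
\end{align}
We must show that this is the Arcsine schedule.

Let $\bar\alpha$ be the point of $[1/M,1/m]$ nearest to $\alpha$. This interval contains $1/\lambda$, so $|1-\bar\alpha\lambda|\le|1-\alpha\lambda|$. Consequently,
\begin{align}
\E\log|1-\bar\alpha\lambda|\le\log\rho\qquad\text{for every }\lambda\in[m,M].
\label{eq:mean}
\end{align}
Indeed, the integrand is bounded above, so its mean is either $-\infty$ or finite. In the finite case,~\eqref{eq:mean} follows from~\eqref{eq:hyp} and the Strong Law of Large Numbers for the clipped stepsizes.

Write $\bar\alpha=\Lambda(\varphi)/(mM)$ with a random angle $\varphi\in[0,\pi]$. For each angle $\theta$, take $\lambda=mM/\Lambda(\theta)\in[m,M]$. Then $\bar\alpha\lambda=\Lambda(\varphi)/\Lambda(\theta)$, and Lemma~\ref{lem:split} turns~\eqref{eq:mean} into
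\[
G(\theta):=\E_\varphi\big[\ell_1(\theta+\varphi)+\ell_1(\theta-\varphi)\big]-2\ell_\rho(\theta)\le0\qquad\text{for every }\theta.
\]
The translates $\ell_1(\cdot\pm\varphi)$ all have the same finite $L^1$ norm, and their Fourier coefficients are $e^{\pm ik\varphi}\,\widehat{\ell_1}(k)$. By Fubini's Theorem and Lemma~\ref{lem:fourier}, $G$ is integrable and
\[
\widehat G(0)=0,\qquad \widehat G(k)=\frac{\rho^k-\E\cos(k\varphi)}{k}\quad(k\ge1).
\]
A nonpositive function with mean zero vanishes almost everywhere. Hence
\begin{align}
\E\cos(k\varphi)=\rho^k\qquad\text{for every }k\ge1.
\label{eq:moments}
\end{align}
Here $\cos(k\varphi)$ is a polynomial of degree exactly $k$ in $\cos\varphi$, and therefore in $\bar\alpha$. So~\eqref{eq:moments} determines all moments of the bounded variable $\bar\alpha$, and with them its law.

We have shown that all schedules satisfying~\eqref{eq:hyp} have the same clipped law. The Arcsine schedule satisfies~\eqref{eq:hyp} by part (i), and clipping leaves it unchanged. Thus $\bar\alpha^{-1}$ has the density~\eqref{eq:arcsine}. In particular, $\bar\alpha$ is almost surely not an endpoint of $[1/M,1/m]$, so $\alpha=\bar\alpha$ almost surely.
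\end{proof}

\section{A related result: high probability bounds}\label{sec:hp}

This section is not needed for Theorem~\ref{thm:main}. In~\cite[\S5.2]{AP} it is shown that $R_n<e^\eps\rho$ with probability at least $1-\delta$ once $n$ is of order $d/(\delta\eps^2)$. The authors note that sharper bounds are possible at the cost of further integral calculations. With~\eqref{eq:three}, a textbook inequality for i.i.d.\ sums already reduces this to order $\log(2d/\delta)/\eps^2$.

\begin{cor}[Exponential concentration]
There is an absolute constant $c_0>0$ such that, in the setting of Theorem~\ref{thm:main}(i), for all $n\ge1$ and $0<\eps\le1$,
\[
\Prob\big(|\log R_n-\log\rho|\ge\eps\big)\le 6d\,e^{-c_0n\eps^2}.
\]
\end{cor}

\begin{proof}
We use Bernstein's inequality in the following form~\cite[Corollary 2.8.3]{vershynin}. If $X_t$ are i.i.d.\ with mean zero and $\E e^{|X_t|/4}\le2$, then $\Prob(|\frac1n\sum_{t<n}X_t|\ge s)\le2e^{-c_1ns^2}$ for $0<s\le1$, where $c_1>0$ is an absolute constant.

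For uniform $\theta$, the bound~\eqref{eq:dom} and the inequality $\sin(\pi u/2)\ge u$ on $[0,1]$ give
\[
\E e^{|\ell_r(\theta)|/4}\le\int_0^1(2/u)^{1/4}\,du<2.
\]
Apply Bernstein's inequality with $s=\eps/4$ to the three averages in~\eqref{eq:three}, for each coordinate. A union bound and~\eqref{eq:sandwich} give the claim with $c_0=c_1/16$.
\end{proof}

\section{Conclusion and future work}\label{sec:future}

Under the Arcsine schedule, a separable objective can only rotate uniformly random angles, so it cannot change the asymptotic rate. The argument in \S\ref{ssec:uni} uses nothing about $\lambda_t$ except that it lies in $[m,M]$ and is determined before $\alpha_t$ is drawn. Two questions arise from this viewpoint.

\begin{itemize}
\item Does the splitting identity~\eqref{eq:split} have a useful analog for products of non-commuting matrices, as needed for non-separable objectives?
\item When the curvatures lie in a union of intervals, as in~\cite[\S4.2]{AP}, does the log-error under the optimal stepsize law still split into finitely many i.i.d.\ sums?
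\end{itemize}

\end{document}
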